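\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ps}{p^\star}

\title{Constant Function Market Making and Walrasian Prices:\\
A Short Proof for Two Assets and a Counterexample for Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Traders with a common concave utility and bounded random endowments arrive one at a time at a convex, complete constant function market maker (CFMM). Mazorra and Della Penna state that, when the Walrasian equilibrium is unique, the average price tends to it as the pool is scaled up. We give a short proof for two assets, based on the fact that reserves cannot become negative. The same proof works for more assets under the weak axiom of revealed preference at the equilibrium and a positivity condition on endowments. In these cases welfare converges as well. The unrestricted statement is false: it fails for the constant product pool with three assets.
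\end{abstract}

\section{Introduction}

A constant function market maker quotes a price even when there is no outside market to track. Mazorra and Della Penna \cite{MD} study this price when traders with random endowments arrive in sequence. Their main theorem \cite[Theorem 3.13]{MD} says that its time average tends to the Walrasian price $\ps$ as liquidity grows. The only earlier argument we know is the sketch in their appendix. It goes through stationary distributions, random walks with drift, and piecewise linear approximation of the pool.

We replace these steps by one accounting inequality. Value the reserves at $\ps$. Under the weak axiom, a deep pool that quotes a wrong price loses value in expectation. It cannot lose more than it started with, so it rarely quotes a wrong price. For two assets this proves the theorem with no added economic hypothesis. For more assets we assume the weak axiom and a condition on endowments (Theorem \ref{thm:main}). So we do not prove the statement of \cite{MD} in every dimension, and Theorem \ref{thm:counter} shows that this cannot be done. Throughout, adding liquidity means dilating the pool's level set.

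The weak axiom is the classical condition for stability of t\^atonnement \cite{ABH}, which can fail with three goods \cite{Scarf}. Frongillo, Della Penna and Reid \cite{FDR} interpret prediction market makers as performing stochastic mirror descent. In that language our potential is, up to a constant, the usual Bregman divergence. Summing the drift of such a potential to bound occupation times is a known technique; see for instance \cite{LMBB}. What we add is its application to trades with price impact on an unbounded level set, and the counterexample. Huang, Wang and Wang \cite{HWW} prove convergence in a different model, where the same two agents trade repeatedly with a fixed pool.

\section{Preliminaries}

\subsection{Walrasian equilibrium and welfare}\label{sec:walras}

There are $l\ge2$ assets. Write $\one=(1,\dots,1)$, and let $P$ be the open simplex of strictly positive prices with $p\cdot\one=1$. Endowments $\Delta\in\R^l_+$ are drawn from a distribution $\mathcal D$ with bounded support.

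The common utility $U:\R^l_+\to\R$ is continuous, concave and strictly increasing. We use only the following weaker form of monotonicity: $U$ is nondecreasing, $U(c\one)>U(0)$ for $c>0$, and $U$ is strictly increasing in each coordinate on $\{U>U(0)\}$. This admits $\sqrt{x_1x_2}$, and hence the Cobb--Douglas preferences in the examples of \cite{MD}.

As in \cite{MD}, demand is a function: for $p\in P$, the unique maximizer of $U$ on $\{x\ge0:p\cdot x\le p\cdot\Delta\}$ is denoted $\zeta(\Delta,p)$. The excess demand $Z(p)=\E[\zeta(\Delta,p)-\Delta]$ satisfies $p\cdot Z(p)=0$. Also as in \cite{MD}, we assume that $Z$ has exactly one zero $\ps\in P$, the \textbf{Walrasian price}. The \textbf{Walrasian welfare} is $Wf(\mathcal D,U)=\E[U(\zeta(\Delta,\ps))]$.

\subsection{Constant function market makers}

A fee-less CFMM is given by a smooth function $C:\R^l_+\to\R$ and reserves $R$. Put
\[
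K=\{r\ge 0:C(r)\ge C(R)\},\qquad S=\{r\ge0:C(r)=C(R)\},\qquad \varphi=\nabla C/\|\nabla C\|_1 .
\]
The CFMM is \textbf{convex} if $K$ is convex, and \textbf{complete} if $\varphi$ is a diffeomorphism from $S$ onto $P$. For such a CFMM, $S$ is a closed hypersurface without boundary, so it lies in the open orthant and is the boundary of $K$. Convexity gives
\begin{equation}\label{eq:support}
\varphi(r)\cdot(k-r)\ge0\qquad(r\in S,\ k\in K).
\end{equation}
The pool with \textbf{liquidity} $\lambda$ starts at $\lambda R$, accepts reserves in $\lambda K$, and quotes $\varphi(r)$ at reserves $\lambda r$.

\textbf{Observation}: For homogeneous $C$ this is just the pool $(\lambda R,C)$. In general it expresses the convention of \cite[Section 2.2]{MD} that adding liquidity leaves prices unchanged; the same dilation appears in \cite[Lemma A.1]{MD}. Without it, larger reserves need not mean a deeper pool. For example, the level sets of $x_1+x_2-\sqrt{(x_1-x_2)^2+4}$ through $(\lambda,\lambda)$, $\lambda\geq1$, are translates of one hyperbola.

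\section{Deep pools with Walrasian demand}

\subsection{Model}

A trader with endowment $\Delta$ who finds reserves $\lambda r$ leaves with a bundle $X_\lambda(r,\Delta)$ that solves
\[
\text{maximize } U(x)\quad\text{subject to}\quad x\ge0,\quad r+(\Delta-x)/\lambda\in K .
\]
Ties may be broken by any measurable rule. Given independent endowments $\Delta_t\sim\mathcal D$, set
\[
r_0=R,\qquad x_t=X_\lambda(r_t,\Delta_t),\qquad r_{t+1}=r_t+(\Delta_t-x_t)/\lambda,\qquad p_t=\varphi(r_t).
\]
The process stays on $S$, since a trader who stopped in the interior of $K$ could take more of every asset.

\subsection{Average price and welfare}

\begin{definition}
The \textbf{average price} and the \textbf{average welfare} over $T$ periods are
\[
\bar p_{\lambda,T}=\frac1T\sum_{t<T}\E[p_t],\qquad \overline W_{\lambda,T}=\frac1T\sum_{t<T}\E[U(x_t)].
\]
\end{definition}

The averages in \cite{MD} are the limits of these as $T\to\infty$. Our results cover all limit points, so we neither need nor prove that the limits exist.

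\begin{theorem}\label{thm:main}
Let the economy be as in Section \ref{sec:walras}, and let the CFMM be convex and complete. Suppose that $l=2$, or that both of the following hold:
\begin{itemize}
\item[(W)] $\ps\cdot Z(p)>0$ for all $p\in P\setminus\{\ps\}$;
\item[(E)] for each asset $j$, $\Pr[\Delta_k>0\text{ for all }k\ne j]>0$.
\end{itemize}
Then for every $\varepsilon>0$,
\[
\lim_{\lambda\to\infty}\limsup_{T\to\infty}\frac1T\sum_{t<T}\Pr\big[|p_t-\ps|\ge\varepsilon\big]=0 .
\]
In particular, $\lim_{\lambda\to\infty}\limsup_{T\to\infty}|\bar p_{\lambda,T}-\ps|=0$.
\end{theorem}

All proofs are in the appendix.

\textbf{Example}: Condition (W) is the weak axiom at the equilibrium. It holds for every homothetic $U$, in any dimension. Indeed, demand is then linear in wealth, so $Z(p)=\zeta(m,p)-m$ with $m=\E\Delta$. For $p\neq\ps$ the bundle $\zeta(m,p)$ differs from $m=\zeta(m,\ps)$. It is therefore strictly better than $m$, and so costs more at $\ps$. Condition (E) holds whenever $\mathcal D$ gives positive mass to the open orthant.

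\begin{corollary}\label{cor:welfare}
Under the hypotheses of Theorem \ref{thm:main},
\[
\lim_{\lambda\to\infty}\limsup_{T\to\infty}\big|\overline W_{\lambda,T}-Wf(\mathcal D,U)\big|=0 .
\]
\end{corollary}

Here the pool is chosen without knowledge of $\ps$. The welfare limit in \cite[Proposition 3.11]{MD} concerns the constant sum pool at $\ps$, which is not complete and which we do not treat.

\subsection{Three assets}

With three assets, (W) cannot be dropped. The paper \cite{MD} has one more standing assumption, which Theorem \ref{thm:main} does not use: the equilibrium price of $n$ sampled traders has mean $\ps$ and tends to $\ps$ almost surely. Our counterexample satisfies it too.

\begin{theorem}\label{thm:counter}
Let $C(r)=r_1r_2r_3$ and $R=\one$. There are a smooth, strictly concave, strictly increasing $U$ and a distribution $\mathcal D$ on two strictly positive endowments such that:
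\begin{enumerate}
\item the unique Walrasian price is $\ps=\one/3$;
\item every sample of $n$ traders has a unique equilibrium price, which has mean $\ps$ and tends to $\ps$ almost surely;
\item $\liminf_{\lambda\to\infty}\liminf_{T\to\infty}|\bar p_{\lambda,T}-\ps|>0$.
\end{enumerate}
\end{theorem}

As in Scarf's examples \cite{Scarf}, the equilibrium repels prices. The form of the individual demands follows Debreu \cite{Debreu}. The idea that one preference can imitate several, at different wealth levels, comes from Kirman and Koch \cite{KK}.

\section{Future Work}

Condition (E) is used only at prices near the boundary of the simplex, and we do not know whether it can be removed when (W) holds. Our proof also gives no rate in $\lambda$. Finally, it would be interesting to describe exactly the economies in which every convex complete pool finds the Walrasian price.

\begin{thebibliography}{99}
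\bibitem{Afriat} S. N. Afriat. The construction of utility functions from expenditure data. \emph{International Economic Review} 8 (1967), 67--77.
\bibitem{ABH} K. J. Arrow, H. D. Block and L. Hurwicz. On the stability of the competitive equilibrium, II. \emph{Econometrica} 27 (1959), 82--109.
\bibitem{Debreu} G. Debreu. Excess demand functions. \emph{Journal of Mathematical Economics} 1 (1974), 15--21.
\bibitem{FDR} R. Frongillo, N. Della Penna and M. Reid. Interpreting prediction markets: a stochastic approach. \emph{Advances in Neural Information Processing Systems} 25 (2012).
\bibitem{Ghomi} M. Ghomi. The problem of optimal smoothing for convex functions. \emph{Proceedings of the American Mathematical Society} 130 (2002), 2255--2259.
\bibitem{HWW} M. Huang, R. Wang and Y. Wang. Equilibrium in closed constant-function market maker economies. arXiv:2608.23915 (2026).
\bibitem{KK} A. P. Kirman and K. J. Koch. Market excess demand in exchange economies with identical preferences and collinear endowments. \emph{Review of Economic Studies} 53 (1986), 457--463.
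\bibitem{LMBB} K. Lotidis, P. Mertikopoulos, N. Bambos and J. Blanchet. Multi-agent learning under uncertainty: Recurrence vs.\ concentration. arXiv:2512.08132 (2025).
\bibitem{MWG} A. Mas-Colell, M. D. Whinston and J. R. Green. \emph{Microeconomic Theory}. Oxford University Press, 1995.
\bibitem{MD} B. Mazorra and N. Della Penna. Constant function market making, social welfare and maximal extractable value. arXiv:2211.07220 (2022).
\bibitem{Scarf} H. Scarf. Some examples of global instability of the competitive equilibrium. \emph{International Economic Review} 1 (1960), 157--172.
\end{thebibliography}

\appendix
\section{Appendix: convergence}

We need two elementary facts about demand. The identity $x=\zeta(x,p)$ says that $x$ is the best bundle among those that cost no more than $x$ at $p$.

\begin{lemma}\label{lem:trade}
Let $x=X_\lambda(r,\Delta)$, and let $p$ and $p'$ be the pool's prices before and after the trade. Then
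\[
p\cdot x\le p\cdot\Delta,\qquad p'\cdot x\ge p'\cdot\Delta,\qquad x=\zeta(x,p').
\]
\end{lemma}

\begin{proof}
The inequalities are \eqref{eq:support} at the old and the new reserves. If $y\ge0$ and $p'\cdot y<p'\cdot x$, then a small move from $x$ towards $y$ increases $C$, so it is feasible. By optimality and concavity, $U(y)\le U(x)$. Continuity extends this to $p'\cdot y\le p'\cdot x$.
\end{proof}

The second fact is the standard continuity and boundary behaviour of demand; compare \cite[Section 17.B]{MWG}.

\begin{lemma}\label{lem:limit}
Let $p_n\in P$, $p_n\to q$ and $x_n=\zeta(x_n,p_n)\to x$. If $q\cdot x>0$, then $q\in P$ and $x=\zeta(x,q)$.
\end{lemma}

\begin{proof}
If $q\cdot y<q\cdot x$, then $p_n\cdot y<p_n\cdot x_n$ for large $n$, so $U(y)\le U(x)$. Continuity extends this to $q\cdot y\le q\cdot x$. Taking $y=(q\cdot x)\one$ shows that $U(x)>U(0)$. If some $q_j$ were zero, then $y=x+e_j$ would contradict monotonicity.
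\end{proof}

\textbf{Proof of Theorem \ref{thm:main}}: Assume (W) and (E) first. Let
\[
d_\lambda(r)=\E\big[\ps\cdot(X_\lambda(r,\Delta)-\Delta)\big]
\]
be the pool's expected loss in one trade, valued at $\ps$. Since reserves are nonnegative,
\begin{equation}\label{eq:budget}
\sum_{t<T}\E[d_\lambda(r_t)]=\lambda\,\ps\cdot(R-\E r_T)\le\lambda\,\ps\cdot R .
\end{equation}

To bound $d_\lambda$ from below, take any $\lambda_n\to\infty$ and $r_n\in S$. For fixed $\Delta$, let $x_n=X_{\lambda_n}(r_n,\Delta)$, and let $r_n'$ be the state after this trade. The integrand of $d_\lambda$ is at least $-\ps\cdot\Delta$, so Fatou's lemma applies. As $S$ is closed, a subsequence of $(r_n)$ falls under one of two cases.

\emph{Case 1: $r_n\to r\in S$.} Put $p=\varphi(r)$. The first inequality of Lemma \ref{lem:trade} bounds $x_n$, so $r_n'\to r$. The two inequalities then give $p\cdot x=p\cdot\Delta$ for every limit point $x$ of $(x_n)$. By Lemma \ref{lem:limit}, or trivially if $\Delta=0$, we get $x_n\to\zeta(\Delta,p)$. Hence $\liminf d_{\lambda_n}(r_n)\ge\ps\cdot Z(p)$.

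\emph{Case 2: $r_{n,j}\to\infty$ for some asset $j$.} Let $\Delta_k>0$ for all $k\ne j$. We claim that $|x_n|\to\infty$. Otherwise, along a subsequence, $x_n\to x$ and $\varphi(r_n')\to q$. Then $r'_{n,j}\to\infty$, while \eqref{eq:support} gives
\[
\varphi_j(r_n')\,r'_{n,j}\le\varphi(r_n')\cdot R\le\|R\|_1 .
\]
So $q_j=0$. But $q\cdot x\ge q\cdot\Delta>0$, which contradicts Lemma \ref{lem:limit}. The claim and (E) give $d_{\lambda_n}(r_n)\to\infty$.

Let $B=\{r\in S:|\varphi(r)-\ps|\ge\varepsilon\}$, which we may assume is nonempty. Put $\delta_\lambda=\inf_Bd_\lambda$ and $\eta_\lambda=\max\{0,-\inf_Sd_\lambda\}$. The two cases and (W) show that $\liminf\delta_\lambda>0$ and $\eta_\lambda\to0$. For large $\lambda$, inequality \eqref{eq:budget} gives
\[
\frac1T\sum_{t<T}\Pr[r_t\in B]\le\frac1{\delta_\lambda}\Big(\eta_\lambda+\frac{\lambda\,\ps\cdot R}{T}\Big).
\]
Let $T\to\infty$ and then $\lambda\to\infty$. The statement about $\bar p_{\lambda,T}$ follows because prices are bounded.

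\emph{Two assets.} It remains to see that (E) and (W) are automatic when $l=2$. If (E) failed, then almost surely nobody would own one of the assets, so nobody would trade at $\ps$. Raising the relative price of that asset shrinks each budget set and keeps $\Delta$ in it. This would give a second equilibrium.

For (W), the function $\ps\cdot Z$ is continuous on the interval $P$, by Lemma \ref{lem:limit} and dominated convergence. It tends to $+\infty$ at both ends, by Lemma \ref{lem:limit}, (E) and Fatou's lemma. It has no zero $p\ne\ps$, since $Z(p)\in\R^2$ would be orthogonal to both $p$ and $\ps$, and so would vanish. Hence it is positive on both sides of $\ps$. $\square$

\textbf{Proof of Corollary \ref{cor:welfare}}: Let $W_\lambda(r)=\E[U(X_\lambda(r,\Delta))]$ and $Wf=Wf(\mathcal D,U)$. By concavity, $U(x)\le\alpha+\beta\,\ps\cdot x$ for some $\alpha,\beta>0$. So $W_\lambda$ and $\beta d_\lambda-W_\lambda$ are both bounded below, uniformly in $r$ and $\lambda$. By Case 1 and dominated convergence, they tend to $Wf$ and $-Wf$ as $(\lambda,r)\to(\infty,\varphi^{-1}(\ps))$. By Theorem \ref{thm:main}, the lower limits in $T$ of their expected time averages are at least $Wf-o(1)$ and $-Wf-o(1)$ as $\lambda\to\infty$. The first bound is the required lower bound. The second gives the upper bound, because by \eqref{eq:budget} the expected time average of $d_\lambda$ has upper limit at most $0$. $\square$

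\section{Appendix: the counterexample}

\textbf{Proof of Theorem \ref{thm:counter}}: We prescribe two demand functions, realize them with one utility, and then study the pool.

\emph{Step 1: the demands.} Identify the plane $\one^\perp$ with $\R^2$ by an orthonormal basis, and write prices as $p(u)=\ps+u$, with $\ps=\one/3$ and $u=(u_1,u_2)$. For a small $\varepsilon>0$ to be fixed below, let
\[
A=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad q_\pm=(\pm\varepsilon,0),\qquad \tau=10u_2/\varepsilon,\qquad b_+(u)=e^{\tau},\qquad b_-(u)=1,
\]
\[
s_\pm(u)=\tfrac12(u-q_\pm)\cdot A(u-q_\pm),\qquad \xi_\pm(u)=-b_\pm(u)A(u-q_\pm),\qquad z_\pm=\xi_\pm-(u\cdot\xi_\pm)\one .
\]
Note that $p(u)\cdot z_\pm(v)=(u-v)\cdot\xi_\pm(v)$. The $z_\pm$ will be the excess demands of two equally likely types. The mean of the $\xi_\pm$ is
\begin{equation}\label{eq:mean}
\bar\xi(u)=-\tfrac12A\big[(e^\tau+1)u-(e^\tau-1)q_+\big].
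\end{equation}
For $|\tau|\le1$ we have, with a constant independent of $\varepsilon$,
\[
\bar\xi(u)=Ju+O(|\tau||u|),\qquad J=\begin{pmatrix}-2&9\\-1&3\end{pmatrix}.
\]
Let $\langle\cdot,\cdot\rangle$ be the inner product of the positive definite form $\|u\|^2=u_1^2-5u_1u_2+9u_2^2$. Expanding gives $2\langle u,Ju\rangle=\|u\|^2$.

For $r\in S=\{r_1r_2r_3=1\}$, let $u=u(r)=\varphi(r)-\ps$, and let $w$ be the orthogonal projection of $-r$ on $\one^\perp$. Since $\varphi_j(r)$ is proportional to $1/r_j$, we have $w=3u+O(|u|^2)$. So there are $\tau_0>0$ and a closed disc $N$ centred at $0$, both independent of $\varepsilon$, such that $p(N)\subset P$, $|w|\ge|u|$ on $N$, and
\begin{equation}\label{eq:repel}
2\langle w,\bar\xi(u)\rangle\ge\|w\|^2/6\qquad(u\in N,\ |\tau|\le\tau_0).
\end{equation}
Let $m=\max\{\ps\cdot r:r\in S,\ |u(r)|\le3\varepsilon\}$ and $S_0=\{r\in S:\ps\cdot r\le m\}$. By the inequality of arithmetic and geometric means, the compact set $S_0$ shrinks to $\{\one\}$ as $\varepsilon\to0$. Fix $\varepsilon$ so that $u(S_0)$ lies in the interior of $N$.

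\emph{Step 2: the utility.} We use an Afriat-type lower envelope \cite{Afriat}, and smooth it by convolution and gluing as in \cite{Ghomi}.

\begin{lemma}\label{lem:utility}
There are strictly positive $\Delta_\pm$ and a smooth $U:\R^3\to\R$, with positive gradient and negative definite Hessian, such that the following holds. For $u\in N$, the demand $\zeta(\Delta_\pm,p(u))$ is strictly positive and equals $\Delta_\pm+z_\pm(u)$, and its utility is a strictly increasing function of $s_\pm(u)$.
\end{lemma}

\begin{proof}
Fix one type and drop the sign. Take a slightly larger closed disc $N'$ with $p(N')\subset P$. For $c>0$ put $h=-e^{-cs}/c$ and $\mu=e^{-cs}/b$. For $u,v\in N'$, let $\sigma=s(v)-s(u)$ and $\rho=b(v)/b(u)$. Then
\[
e^{cs(u)}\big[h(u)-h(v)+\mu(u)\,p(u)\cdot z(v)\big]=\frac{e^{-c\sigma}-1}{c}+\rho\sigma+\frac\rho2(u-v)\cdot A(u-v).
\]
Minimizing over $\sigma$ shows that the first two terms on the right sum to at least $(\rho-1-\rho\log\rho)/c\ge-(\rho-1)^2/c$. Also $\rho$ is bounded away from $0$, and $\rho-1=O(|u-v|)$. Fix $c$ so large that the bracket is at least a positive multiple of $|u-v|^2$.

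For $u\in N'$ and $|\nu|\le\frac12\min_{N'}\mu$, define
\[
F(x;u,\nu)=h(u)+k\nu^2+(\mu(u)+\nu)\,p(u)\cdot x,\qquad V(x)=\min_{u,\nu}F(x;u,\nu).
\]
The function $V$ is concave on $\R^3$, and its supergradients lie in a compact subset of the open orthant. Since $p(u)\cdot z(v)=O(|u-v|)$, for large $k$ there is $\gamma>0$ such that
\[
F(z(v);u,\nu)\ge h(v)+\gamma(|u-v|^2+\nu^2).
\]
So for $v\in N$ the minimum defining $V(z(v))$ equals $h(v)$. It is attained only at the interior point $(v,0)$, where the Hessian $F''$ in $(u,\nu)$ is positive definite. By the implicit function theorem, $V$ is smooth near $z(v)$, with
\[
\nabla V(z(v))=\mu(v)p(v),\qquad \nabla^2V(z(v))=-G(F'')^{-1}G^{\mathsf T}.
\]
Here $G$ is the Jacobian of $(u,\nu)\mapsto(\mu(u)+\nu)p(u)$. It is invertible, so $\nabla^2V(z(v))$ is negative definite.

Now join the two functions $V_\pm$. Choose a multiple $\Delta_+$ of $\one$ so that $\Gamma_+=\Delta_++z_+(N)$ lies in the open orthant. Choose a much larger multiple $\Delta_-$ so that $\Gamma_-=\Delta_-+z_-(N)$ does too, and $V_+(x-\Delta_+)>2$ on $\Gamma_-$. Since $V_+(x-\Delta_+)<0$ on $\Gamma_+$, for small $\eta>0$ the function
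\[
U_0(x)=\min\{V_+(x-\Delta_+),\ 1+\eta V_-(x-\Delta_-)\}
\]
equals its first entry near $\Gamma_+$ and its second near $\Gamma_-$. It is concave and Lipschitz. It is smooth, with negative definite Hessian, on an open neighbourhood $\Omega$ of $\Gamma_+\cup\Gamma_-$.

Let $U_\delta$ be the convolution of $U_0$ with a Gaussian of variance $\delta$. It has positive gradient and negative definite Hessian everywhere, and $U_\delta\to U_0$ in $C^2$ on compact subsets of $\Omega$. Take a smooth cutoff $\chi$ with compact support in $\Omega$, equal to $1$ near $\Gamma_+\cup\Gamma_-$. For small $\delta$, the function $U=\chi U_0+(1-\chi)U_\delta$ also has positive gradient and negative definite Hessian. The bundle $\Delta_\pm+z_\pm(v)$ exhausts the budget at $p(v)$, and $\nabla U$ there is a positive multiple of $p(v)$. So this bundle is the demand. Its utility is $h_+(v)$ or $1+\eta h_-(v)$.
\end{proof}

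Let $\mathcal D$ be uniform on $\{\Delta_+,\Delta_-\}$, and put $I_\pm(u)=U(\zeta(\Delta_\pm,p(u)))$.

\emph{Step 3: equilibria.} We claim that $I_\pm(u)>I_\pm(0)$ whenever $|u|>3\varepsilon$. For $u\in N$ this holds because $s_\pm(u)>2\varepsilon^2>s_\pm(0)$. For $u\notin N$, let $v$ be the point of $\partial N$ on the segment from $q_\pm$ to $u$. Then $p(u)\cdot z_\pm(v)\le0$, so $I_\pm(u)\ge I_\pm(v)>I_\pm(0)$. Consequently,
\begin{equation}\label{eq:outside}
|u|>3\varepsilon\ \text{ and }\ U(x)\ge I_\pm(u)\quad\Longrightarrow\quad\ps\cdot x>\ps\cdot\Delta_\pm .
\end{equation}

Consider a population in which a fraction $\theta\in[0,1]$ has type $+$. By \eqref{eq:outside}, it has no equilibrium outside $N$. Inside $N$ the equilibrium equation is
\[
\theta e^\tau(u-q_+)+(1-\theta)(u-q_-)=0 .
\]
The second coordinate forces $u_2=0$, and then $u=(2\theta-1)q_+$. Taking $\theta=1/2$ gives assertion 1. The solution is affine in $\theta$, so linearity of expectation and the strong law of large numbers give assertion 2.

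\emph{Step 4: the pool's dynamics.} By Lemma \ref{lem:trade} and \eqref{eq:outside}, every trade either ends with $|u|\le3\varepsilon$ or lowers $\ps\cdot r$. So the process never leaves $S_0$. There Lemma \ref{lem:trade} shows that trades are uniformly bounded. Hence $p'-p=O(1/\lambda)$ and
\[
0\le p'\cdot(x-\Delta)\le(p'-p)\cdot(x-\Delta)=O(1/\lambda).
\]
Since $\nabla^2U$ is negative definite, interior demand is smooth in price and wealth. As $x=\zeta(x,p')$, we obtain, uniformly on $S_0$,
\begin{equation}\label{eq:step}
w_{t+1}=w_t+v_t/\lambda,\qquad v_t=\xi_\pm(u(r_t))+O(1/\lambda),
\end{equation}
where the sign is fair and independent of the past.

\emph{Step 5: the price often leaves the strip $|\tau|\le\tau_0$.} Below, $\lambda$ is large and the constants $c_i>0$ do not depend on it. Condition on the current state. Put $g=\|w\|^2+1/\lambda$, and let
\[
D=2\langle w,v\rangle/\lambda+\|v\|^2/\lambda^2
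\]
be the increment of $\|w\|^2$. The $\xi_\pm$ have no common zero, so $\E\|v\|^2$ is bounded away from $0$. By \eqref{eq:repel} and \eqref{eq:step}, in the strip we have $2\langle w,\E v\rangle\ge\|w\|^2/12-O(\lambda^{-2})$. Therefore
\[
\E D\ge c_1g/\lambda\quad\text{in the strip},\qquad D^2\le c_2g/\lambda^2\quad\text{everywhere}.
\]
Let $M=\max\{1,2c_2/c_1\}$ and $Y=\|w\|^2+M/\lambda$. Then $g\le Y\le Mg$ and $\lambda Y\ge M$, so $(D/Y)^2\le c_1g/(2\lambda Y)\le1/4$. Since $\log(1+a)\ge a-a^2$ for $|a|\le1/2$, the expected increment of $\log Y$ in the strip is at least
\[
\frac{c_1g}{2\lambda Y}\ge\frac{c_1}{2M\lambda}.
\]
Off the strip $Y$ is bounded away from $0$, so the increment is at least $-c_3/\lambda$. For fixed $\lambda$, the function $\log Y$ is bounded on $S_0$. Summing the increments gives
\[
\liminf_{T\to\infty}\frac1T\sum_{t<T}\Pr\big[|\tau(r_t)|>\tau_0\big]\ge\kappa:=\frac{c_1}{c_1+2Mc_3}>0 .
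\]

\emph{Step 6: the excursions bias the average.} Since $w_t$ is bounded, \eqref{eq:step} shows that every limit point of $\frac1T\sum_{t<T}\E[\bar\xi(u(r_t))]$ is $O(1/\lambda)$. By \eqref{eq:mean}, the second coordinate of $-2A^{-1}\bar\xi(u)$ is
\[
2u_2+(e^\tau-1)u_2 .
\]
The last term is nonnegative everywhere, and at least some $c_4>0$ off the strip. Hence
\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}\E[u_2(r_t)]\le-\frac{\kappa c_4}2+O(1/\lambda).
\]
The average on the left is the second coordinate of $\bar p_{\lambda,T}-\ps$ in our basis of $\one^\perp$. This proves assertion 3. $\square$

\end{document}
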